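# COUNTING COMMUNITIES WITH THE BETHE HESSIAN: A SHORT PROOF BY SELF-AVOIDING PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of communities $K$ in an assortative stochastic block model can be estimated by counting the negative eigenvalues of the Bethe Hessian $H_\zeta$. The manuscript *Estimation of Number of Communities in Assortative Sparse Networks* gives an interval of values of $\zeta$ on which this count is correct, with a finite sample error bound. We give a short, self-contained proof. A sum over self-avoiding paths is an approximate inverse of the centered Bethe Hessian, and one elementary moment estimate controls the error. The original bound is false as printed without a constant prefactor, and we prove it with an absolute one. The prefactor can be dropped once $\zeta/\sqrt d$ exceeds an absolute constant, where $d/N$ is the largest edge probability. Our error bound, $C\exp(-c\zeta^2/d)$, has a better exponent than the original. It covers the whole interval for sparse networks, and all but a short segment at the upper end for networks of any density.

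## 1 INTRODUCTION

Algorithms that divide a network into communities usually take the number of communities as an input. Saade et al. (2014) proposed reading this number off the negative spectrum of the Bethe Hessian. Le & Levina (2015) justified the proposal for the stochastic block model (SBM) with $N$ nodes and expected degree much larger than $\log N$. The manuscript named in the abstract, which we cite as [S], treats sub-logarithmic degrees. Hwang et al. (2024) is a journal treatment of the same problem; our comments on the statement concern [S] only.

The hard part is to exclude more than $K$ negative eigenvalues. The argument in [S] passes to a normalized Laplacian and invokes the concentration theorem of Le et al. (2017), which rests on Grothendieck–Pietsch factorization and a decomposition of the graph. Mohanty et al. (2024), Stephan & Zhu (2025) and Dong & McKenzie (2026) obtain sharp asymptotic results for models with a common expected degree. They use the Ihara–Bass formula and the analysis of the non-backtracking spectrum begun by Bordenave et al. (2018). For centered matrices, Benaych-Georges et al. (2020) bound the non-backtracking spectral radius by enumerating walks on reduced multigraphs. Mohanty & Rajaraman (2025) replace that enumeration by Jensen's formula and a determinant expansion, but obtain only Markov-type tails. *Thus the known routes to an exponential error bound pass through a substantial theorem on sparse random matrices.*

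Our starting point comes from spin glasses. For a Gaussian Wigner matrix $G$ and $0<u<1$, Brennecke et al. (2023, eq. (1.11)) observed that a matrix of weighted self-avoiding paths inverts $(1+u^2)I-uG$ up to an error of bounded Frobenius norm. El Alaoui & Gaitonde (2022) proved the analogous estimate for the spin covariance matrix. Self-avoiding paths were used earlier for community detection by Massoulié (2014). We adapt the approximate inverse to sparse graphs, and use it to prove invertibility with exponentially small failure probability.

**Our contribution.**

- We exclude extra negative eigenvalues with one algebraic identity and one moment estimate, both proved in full. The argument needs no regularization, no non-backtracking matrix and no classification of walks by shape.
- We produce $K$ negative eigenvalues using only textbook scalar inequalities. In the sparse regime this includes the upper endpoint of the interval.
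- We improve the exponent of the error bound from $(\zeta/\sqrt d)^{3/2-\delta}$ to $c\zeta^2/d$. Two examples show why the statement in [S] must be qualified.

Section 2 fixes the setting, §3 states the results and outlines the argument, and §4 discusses its limits. The Supplement contains the complete proofs.

## 2 PRELIMINARIES

### 2.1 NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_N$ for the standard basis. The letters $C,c$ denote positive absolute constants, which may change from line to line.

### 2.2 THE STOCHASTIC BLOCK MODEL

The nodes $[N]$ are split into $K$ nonempty communities, with membership matrix $Z\in\{0,1\}^{N\times K}$. The smallest community has size $n=N_{\min}$. The connectivity matrix $B\in[0,1]^{K\times K}$ is symmetric and positive definite; this is the only part of assortativity that we use.

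The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $p_{ij}=(ZBZ^T)_{ij}$. Let $D$ be the diagonal degree matrix, and put
$$\bar A=\mathbb EA,\qquad \bar D=\mathbb ED,\qquad W=A-\bar A,\qquad p=\max_{a,a'}B_{aa'},\qquad d=Np.$$
Let $\lambda\in(0,1]$ be the smallest eigenvalue of $B/p$. Let $\tilde d$ and $d_{\max}$ be the average and the maximum of the expected degrees. (The formula for $d_{\max}$ in [S] has an extra factor $N$, which we read as a misprint. Keeping it would only shrink the interval below.)

### 2.3 THE BETHE HESSIAN MATRIX

For $t>1$, the Bethe Hessian is
$$H_t=(t^2-1)I+D-tA.$$
Put $b=p(\lambda n-1)$, which is $-\beta$ in the notation of [S]. The *oracle interval* lies between the roots, assumed real,
$$\zeta_\pm=\tfrac12\Big(b\pm\sqrt{b^2+4-4d_{\max}}\Big)\qquad\text{of}\qquad g(t)=t^2-bt+d_{\max}-1.$$

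**Problem Definition.** The setting of [S] is $\tilde d=o(\log N)$. Its Theorem 3.1 asserts that, for $\zeta>1$ in the oracle interval and $\delta\in(0,3/2)$, the matrix $H_\zeta$ has exactly $K$ negative eigenvalues except with probability at most
$$\exp\big[-(\zeta/\sqrt d)^{3/2-\delta}\big].\tag{2.1}$$
In what form is this true, and can it be proved from first principles?

## 3 THEORETICAL RESULTS

The constants below do not depend on $N$, $K$, $B$ or the community sizes.

**Theorem 3.1 (Main Result).** *Let $\zeta>1$ belong to $[\zeta_-,\zeta_+]$. With probability at least $1-C\exp(-c\zeta^2/d)$, the matrix $H_t$ has exactly $K$ negative eigenvalues*

*(a) for all $t\in[\zeta,\zeta_+]$, if $\tilde d\le\log N$;*

*(b) for all $t\in[\zeta,(1-n^{-1/2})\zeta_+]$, whatever the value of $\tilde d$.*

*Sketch of the Proof.* On the orthogonal complement of the columns of $Z$, the form $t^{-2}H_t$ dominates a centered version $Q(1/t)$, where $Q(0)=I$. Let $S(u)$ be the generating function of self-avoiding paths with edge weights $uW_{ij}$. Then
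$$Q(u)S(u)=(1-u^2)I+\text{error},$$
and every error term either contains a cycle or carries a factor $p$ (Lemma S.1). Both kinds of terms have Frobenius norm bounded independently of $N$ (Lemma S.2). Hence, with the stated probability, $Q(u)$ stays invertible as $u$ increases from $0$ to $1/\zeta$, and so it stays positive definite. This leaves room for at most $K$ negative eigenvalues. The columns of $Z$ show that there are at least $K$. ∎

The bound of [S] follows.

**Corollary 3.2.** *Let $\tilde d\le\log N$ and $\delta\in(0,3/2)$. For every $\zeta>1$ in the oracle interval, $H_\zeta$ has exactly $K$ negative eigenvalues with probability at least*
$$1-C\exp\big[-(\zeta/\sqrt d)^{3/2-\delta}\big].$$
*There is an absolute constant $C_0$ such that the factor $C$ can be omitted when $\zeta\ge C_0\sqrt d$. Both statements hold at any density if $\zeta\le(1-n^{-1/2})\zeta_+$.*

*Proof.* Put $r=\zeta/\sqrt d$. Then $r^{3/2-\delta}\le1+r^{3/2}$, and $cr^2-1-r^{3/2}$ is bounded below and tends to infinity with $r$. ∎

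*Remark (Corollary 3.2).* The proof sketch and the consistency claim in [S] both require $\zeta\gg\sqrt d$. In that range we recover (2.1) exactly. Over the whole interval, (2.1) is false without a prefactor, even when $\tilde d\asymp\sqrt{\log N}$ (Example S.6). For dense networks it fails near $\zeta_+$ with any prefactor (Example S.7), so some truncation is needed in part (b).

## 4 DISCUSSION

Nodes of high degree are the usual obstacle in sparse networks. Here they need no separate treatment when extra eigenvalues are excluded, because the degree term of the Bethe Hessian cancels the steps that leave a node and return at once. What remains is essentially a sum over cycles with a tail.

Our constants are large, and the bound is vacuous when $\zeta/\sqrt d$ is below an absolute constant. In particular, we do not prove consistency for the heuristic choice $\zeta=\sqrt{\tilde d}$; nor would (2.1) imply it. For results at that scale, see Stephan & Zhu (2025) and Dong & McKenzie (2026).

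## SUPPLEMENT

### S.1 ELEMENTARY FACTS

Let $V$ be the column space of $Z$, and let $x\in V$ be a unit vector. Since $x$ is constant on communities, $x_i^2\le1/n$ and $\|Z^Tx\|^2\ge n$. Also $\bar A=ZBZ^T-\operatorname{Diag}(ZBZ^T)$. Therefore
$$x^T\bar Ax\ge p\lambda n-p=b,\qquad \mathbb E\,x^TH_tx\le g(t).\tag{1}$$
Taking $x$ constant gives $b\le\tilde d\le d_{\max}\le d$. Thus $g(1)=d_{\max}-b\ge0$, and $\zeta_+>1$ forces $\zeta_-\ge1$. From $\zeta_-\zeta_+=d_{\max}-1$ and $\zeta_-+\zeta_+=b\le pn$ we obtain
$$\zeta_-\le\sqrt d,\qquad \zeta_+\le b\le\tilde d\le d,\qquad K\le N/n\le d/\zeta_+.\tag{2}$$
For large enough $C$, Theorem 3.1 is trivial when $\zeta<100\sqrt d$. In §S.2 and §S.3 we therefore assume
$$100\sqrt d\le\zeta\le\zeta_+.$$

The following textbook facts are used only in §S.3 (Boucheron et al., 2013, Chapters 2–3; Vershynin, 2018, Chapter 4).

- *Efron–Stein.* If $A^{ij}$ is $A$ with the pair $ij$ flipped, then $\operatorname{Var}F(A)\le\sum_{i<j}p_{ij}\,\mathbb E(F(A)-F(A^{ij}))^2$.
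- *Chernoff.* For $s>d$, we have $\mathbb P(D_{ii}\ge s)\le(ed/s)^s$.
- *Bernstein.* A sum of independent centered variables, each bounded by $M$ in absolute value and with total variance at most $\sigma^2$, has absolute value at least $s$ with probability at most $2\exp[-\frac14\min(s^2/\sigma^2,s/M)]$.
- *Nets.* The unit sphere of $\mathbb R^K$ contains a set of at most $9^K$ points on which every quadratic form attains at least half of its maximal absolute value on the sphere.

### S.2 AT MOST $K$ NEGATIVE EIGENVALUES

Let $\Delta$ be diagonal, with $\Delta_{ii}=\sum_{v\ne i}W_{iv}A_{iv}=\sum_{v\ne i}(1-p_{iv})A_{iv}$. Set
$$Q(u)=(1-u^2)I-uW+u^2\Delta.$$
Then $H_t=t^2Q(1/t)+(D-\Delta)-t\bar A$. Here $D-\Delta\succeq0$, and $x^T\bar Ax\le0$ when $Z^Tx=0$. Hence
$$x^TH_tx\ge t^2\,x^TQ(1/t)x\qquad\text{for }x\in V^\perp.\tag{3}$$

A *path* of length $|\pi|=m\ge0$ is a sequence $\pi=(\pi_0,\dots,\pi_m)$ of distinct nodes. Its edges are the consecutive pairs, whether or not they are present in $A$. A *lasso* of length $m+1$ is such a path together with one further edge $\{\pi_0,\pi_s\}$, where $2\le s\le m$. For a path or lasso $\omega$, let $W_\omega$ be the product of the entries of $W$ over its edges. Define the matrix polynomial
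$$S(u)=\sum_{i,j}\ \sum_{\text{paths }\pi\text{ from }i\text{ to }j}u^{|\pi|}\,W_\pi\,e_ie_j^T.$$

**Lemma S.1 (Approximate inverse).** *We have*
$$Q(u)S(u)=(1-u^2)I+\sum_{k\ge2}u^kR_k,\qquad R_k=\sum_\omega W_\omega M_{k,\omega},$$
*where the matrices $M_{k,\omega}$ are deterministic and $\omega$ ranges over*

- *lassos of length $k$ or $k-1$, for which $\|M_{k,\omega}\|_F\le1$;*
- *paths of length $k-1$, $k-2$ or $k-3$, for which $\|M_{k,\omega}\|_F$ is at most $p$, $kp$ or $p\sqrt N$, respectively.*

*For a path ending at $j$, the matrix $M_{k,\omega}$ vanishes outside column $j$.*

*Proof.* Put $f_{iv}=W_{iv}(u^2A_{iv}e_i-ue_v)$. Column $j$ of $Q(u)S(u)$ is
$$\sum_i\ \sum_{\pi\text{ from }i\text{ to }j}u^{|\pi|}W_\pi\Big[(1-u^2)e_i+\sum_{v\ne i}f_{iv}\Big].$$
Set aside the term $(1-u^2)e_j$ of the path of length zero.

Given a path $\pi=(i,h,\dots,j)$ of length $m\ge1$, let $\pi'=(h,\dots,j)$. Group the terms $(1-u^2)e_i$ and $f_{ih}$ of $\pi$ with the term $f_{hi}$ of $\pi'$. Using $A_{ih}-W_{ih}=p_{ih}$ and $W_{ih}^2A_{ih}=(1-p_{ih})^2(W_{ih}+p_{ih})$, their sum is
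$$\begin{aligned}
&u^{m-1}W_{\pi'}\big[f_{hi}+uW_{ih}\big((1-u^2)e_i+f_{ih}\big)\big]\\
&\quad=u^{m-1}W_{\pi'}\big[u^2W_{ih}(A_{ih}-W_{ih})e_h+u^3(W_{ih}^2A_{ih}-W_{ih})e_i\big]\\
&\quad=u^{m+1}p_{ih}W_\pi e_h-u^{m+2}p_{ih}(2-p_{ih})W_\pi e_i+u^{m+2}p_{ih}(1-p_{ih})^2W_{\pi'}e_i.
\end{aligned}\tag{4}$$
These groups use each remaining term exactly once, except for the terms $f_{iv}$ with $v=\pi_s$ and $s\ge2$. For such a term, $\pi$ and $\{i,v\}$ form a lasso $\omega$. Since $W_{iv}A_{iv}=(1-p_{iv})(W_{iv}+p_{iv})$,
$$u^mW_\pi f_{iv}=-u^{m+1}W_\omega e_v+u^{m+2}(1-p_{iv})W_\omega e_i+u^{m+2}p_{iv}(1-p_{iv})W_\pi e_i.\tag{5}$$

Now collect the coefficient of $u^k$. Lassos occur only in the first two terms of (5). A path of length $k-1$ occurs only in the first term of (4). A path of length $k-2$ occurs in the second term of (4) and in $k-3$ instances of (5), for a total norm of at most $kp$. A path of length $k-3$ occurs as $\pi'$ in the last term of (4), once for each $i\notin\pi'$. The vectors $e_i$ are orthogonal, so its total coefficient has norm at most $p\sqrt N$. ∎

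For an integer $q\ge1$ and a random matrix $X$, write $[X]_q=(\mathbb E\|X\|_F^{2q})^{1/(2q)}$. This is a norm.

**Lemma S.2 (Moments).** *Let $1\le q\le d$ and $\rho=14\sqrt{qd}$. Let $\Omega$ be either the set of lassos of length $m$, or the set of paths of length $m$ with a prescribed last node. For deterministic matrices with $\|M_\omega\|_F\le1$,*
$$\Big[\sum_{\omega\in\Omega}W_\omega M_\omega\Big]_q\le\rho^m.$$

*Proof.* The $2q$-th power of the left side is at most $\sum|\mathbb E\,W_{\omega_1}\cdots W_{\omega_{2q}}|$, summed over $\Omega^{2q}$. Let $\ell$ be the number of distinct edges in a tuple. Its term vanishes unless every edge occurs at least twice. In that case $\ell\le qm$. Since $|\mathbb EW_{ij}^r|\le p$ for $r\ge2$, the term is then at most
$$(d/N)^\ell\le(d/q)^{qm}(q/N)^\ell.$$
It therefore suffices to prove $\sum_{\Omega^{2q}}(q/N)^\ell\le(14q)^{2qm}$.

We sum over $\omega_{2q},\dots,\omega_1$ in turn. The bound follows if, for every union $G$ of fewer than $2q$ members of $\Omega$,
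$$\sum_{\omega\in\Omega}(q/N)^{\#\{\text{edges of }\omega\text{ outside }G\}}\le(14q)^m.\tag{6}$$
Let $T$ be the adjacency matrix of $G$ plus $(q/N)\mathbf 1\mathbf 1^T$. Each summand in (6) is at most the product of the entries of $T$ over the edges of $\omega$. The graph $G$ has degrees at most $6q$ and at most $2qm$ edges. So the row sums of $T$, and hence $\|T\|$, are at most $7q$, while
$$\|T\|_F\le q+\sqrt{4qm}\le3q\sqrt m.$$

For paths with a prescribed end, the row sums give the bound $(7q)^m$. A lasso is a cycle of some length $r\in[3,m]$ with a tail of length $m-r$. Summing over the tail and then over the cycle bounds the left side of (6) by
$$\sum_{r=3}^m(7q)^{m-r}\operatorname{tr}T^r\le m(7q)^{m-2}\|T\|_F^2\le\tfrac9{49}m^2(7q)^m\le(14q)^m.\qquad∎$$

**Proposition S.3.** *With probability at least $1-\exp(-10^{-4}\zeta^2/d)$, the matrix $H_t$ has at most $K$ nonpositive eigenvalues for every $t\ge\zeta$.*

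*Proof.* Take $q=\lfloor10^{-4}\zeta^2/d\rfloor$. Then $1\le q\le d$ by (2), and $\rho\le\zeta/7$.

Apply Lemma S.2 to the five sums in Lemma S.1. For the sums over paths, apply it to each column $X_j$ and use Minkowski's inequality $[X]_q^2\le\sum_j[X_j]_q^2$, which costs a factor $\sqrt N$. Since $p\sqrt N\le\sqrt{pN}=\sqrt d\le\rho$,
$$[R_k]_q\le\rho^k+\rho^{k-1}+\sqrt N\big(p\rho^{k-1}+kp\rho^{k-2}+p\sqrt N\rho^{k-3}\big)\le(k+4)\rho^k.$$
Thus $Y=\sum_{k\ge2}\zeta^{-k}\|R_k\|_F$ has $L^{2q}$ norm at most $\sum_{k\ge2}(k+4)7^{-k}<1/6$. By Markov's inequality,
$$\mathbb P(Y\ge1/2)\le3^{-2q}\le\exp(-10^{-4}\zeta^2/d).$$

Suppose $Y<1/2$. For every $u\in[0,1/\zeta]$,
$$\|Q(u)S(u)-(1-u^2)I\|\le Y<1-u^2,$$
so $Q(u)$ is invertible. The symmetric matrix $Q(u)$ depends continuously on $u$ and equals $I$ at $u=0$. It is therefore positive definite throughout $[0,1/\zeta]$. By (3), for every $t\ge\zeta$ the form $H_t$ is positive definite on $V^\perp$, which has codimension $K$. ∎

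The final continuity step is standard; see Benaych-Georges et al. (2020, Proposition 4.2).

### S.3 AT LEAST $K$ NEGATIVE EIGENVALUES

As in Le & Levina (2015) and [S], the negative directions come from the rank-$K$ signal. At $t=\zeta_+$, inequality (1) leaves no margin. In the sparse case we get around this by showing that no vector of $V$ is nearly annihilated by $H_t$.

**Proposition S.4.** *If $\tilde d\le\log N$, then with probability at least $1-CN^{-1/4}$, the matrix $H_t$ has at least $K$ negative eigenvalues for every $t\in[\zeta,\zeta_+]$.*

*Proof.* We may assume that $N$ exceeds a large absolute constant. Put $L=\log N$. By (2), $\zeta_+\le L$ and $K\le N/n\le d\le\zeta^2\le L^2$. In particular $p\le1/2$.

Let $\phi_1,\dots,\phi_K$ be the community indicators, scaled to unit length. Consider the $9K^2$ variables $\langle X\phi_a,X'\phi_{a'}\rangle$ with $X,X'\in\{I,A,D\}$. Flipping the pair $ij$ affects only coordinates $i$ and $j$ of the two vectors. It therefore changes such a variable by at most $((D_{ii}+1)^2+(D_{jj}+1)^2)/n$. Since $\mathbb E(D_{ii}+1)^4\le Cd^4$, Efron–Stein bounds each variance by $CN^2pd^4/n^2\le Cd^7/N$.

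By Chebyshev and Chernoff, with probability at least $1-N^{-1/4}$, all these variables are within $N^{-1/3}$ of their means and all degrees are at most $L^3$. On this event, for all $t\in[\zeta,\zeta_+]$ and all unit $x\in V$:

- $\|H_t\|\le3L^4$;
- both $x^TH_tx$ and $\|H_tx\|^2$ are within $(t^2+t)^2KN^{-1/3}\le N^{-1/4}$ of their means.

The first mean is at most $g(t)\le0$ by (1). For the second, (1) and $\bar D\succeq\bar A$ give
$$\begin{aligned}
\mathbb E\|H_tx\|^2&\ge\sum_i\operatorname{Var}(H_tx)_i=\sum_{i\ne j}p_{ij}(1-p_{ij})(x_i-tx_j)^2\\
&\ge\tfrac12x^T\big((1+t^2)\bar D-2t\bar A\big)x\ge\tfrac12(t-1)^2b\ge2.
\end{aligned}$$

Suppose that $H_t$ has fewer than $K$ negative eigenvalues. Then some unit $x\in V$ is orthogonal to all the corresponding eigenvectors. The spectral theorem gives
$$1\le\|H_tx\|^2\le\|H_t\|\;x^TH_tx\le3L^4N^{-1/4},$$
which is false for large $N$. ∎

The next proposition is needed only for part (b).

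**Proposition S.5.** *Let $t_*=(1-n^{-1/2})\zeta_+$, and suppose $t_*\ge\zeta$. With probability at least $1-Ce^{-c\zeta^2/d}$, the form $H_t$ is negative definite on $V$ for every $t\in[\zeta,t_*]$.*

*Proof.* Since $x^TH_tx$ is convex in $t$, it suffices to treat $t\in\{\zeta,t_*\}$. Put $s=t\zeta_+/(4\sqrt n)$. By (2), $g(t)=-(t-\zeta_-)(\zeta_+-t)\le-2s$. For a unit $x\in V$,
$$x^T(H_t-\mathbb EH_t)x=\sum_{i<j}W_{ij}(x_i^2+x_j^2-2tx_ix_j).$$
The summands are bounded by $4t/n$, and their total variance is at most $3p(N/n+2t^2)\le9pt^2$. By Bernstein and (2), the sum has absolute value at least $s$ with probability at most
$$2\exp\big[-c\min\big(\zeta_+^2/(pn),\ \zeta_+\sqrt n\big)\big]\le2e^{-cK\zeta^2/d}.$$
Take a union bound over a net of the unit sphere of $V$ and over the two values of $t$. The failure probability is at most $\min\{1,4(9e^{-c\zeta^2/d})^K\}\le36e^{-c\zeta^2/d}$. Outside this event, (1) gives $x^TH_tx<g(t)+2s\le0$ for all unit $x\in V$. ∎

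**Proof of Theorem 3.1.** For (a), combine Propositions S.3 and S.4. By (2), $\zeta^2/d\le\zeta\le\log N$, so $N^{-1/4}\le e^{-\zeta^2/(4d)}$. For (b), combine Propositions S.3 and S.5. ∎

### S.4 TWO COUNTEREXAMPLES

In both examples $b=d_{\max}$, so $\zeta_-=1$ and $\zeta_+=b-1$.

**Example S.6 (The bound (2.1) fails without a prefactor).** Take $K=10^{2n^2}$ communities of size $n\ge20$, with $B=0.9I$ and $\zeta=0.8n$. Then $\tilde d=b=0.9(n-1)\asymp\sqrt{\log N}$, and $\zeta$ is interior to the oracle interval.

The adjacency matrix of each block has Frobenius norm at most $n$. Its second eigenvalue is therefore at most $n/\sqrt2<\zeta-1/\zeta$. So each block contributes at most one negative eigenvalue to $H_\zeta$, and an edgeless block contributes none.

The blocks are edgeless independently, each with probability at least $10^{-n^2}=K^{-1/2}$. Hence the count equals $K$ with probability at most $e^{-\sqrt K}$. But $1/K\le\zeta^2/d\le1$, so for every $\delta$ the bound (2.1) would make this probability at least $1-e^{-1/K}>e^{-\sqrt K}$.

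**Example S.7 (Dense networks near $\zeta_+$).** Take $K=1$, $p=1-1/(4N^2)$ and $\zeta=N-2-1/(2N)$. For large $N$, this $\zeta$ is interior to the oracle interval. With probability tending to $e^{-1/8}/8$, exactly one edge is missing. In that case $D\succeq(N-2)I$, and the largest eigenvalue of $A$ is
$$\tfrac12\Big(N-3+\sqrt{(N+1)^2-8}\Big)\le N-1-\frac2{N+1}.$$
Every eigenvalue of $H_\zeta$ is then at least
$$(\zeta-1)(\zeta-N+2)-1+\frac{2\zeta}{N+1},$$
which tends to $1/2$. The failure probability thus stays bounded away from zero, although $\zeta/\sqrt d\to\infty$.

## REFERENCES

[S] *Estimation of Number of Communities in Assortative Sparse Networks.* Manuscript.

F. Benaych-Georges, C. Bordenave and A. Knowles (2020). Spectral radii of sparse random matrices. arXiv:1704.02945.

C. Bordenave, M. Lelarge and L. Massoulié (2018). Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. *Annals of Probability* 46, 1–71.

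S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.

C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau (2023). The two point function of the SK model without external field at high temperature. arXiv:2212.14476.

D. Dong and T. McKenzie (2026). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

A. El Alaoui and J. Gaitonde (2022). Bounds on the covariance matrix of the Sherrington-Kirkpatrick model. arXiv:2212.02445.

N. Hwang, J. Xu, S. Chatterjee and S. Bhattacharyya (2024). On the estimation of the number of communities for sparse networks. *Journal of the American Statistical Association* 119, 1895–1910.

C. M. Le and E. Levina (2015). Estimating the number of communities in networks by spectral methods. arXiv:1507.00827.

C. M. Le, E. Levina and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51, 538–561.

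L. Massoulié (2014). Community detection thresholds and the weak Ramanujan property. *STOC 2014.*

S. Mohanty, P. Raghavendra and D. X. Wu (2024). Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921.

S. Mohanty and A. Rajaraman (2025). Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.

A. Saade, F. Krzakala and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. arXiv:1406.1880.

L. Stephan and Y. Zhu (2025). Community detection with the Bethe-Hessian. *COLT 2025.* arXiv:2411.02835.

R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
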